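\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title[Uniform normal approximation across the unit root]{Sharp uniform normal approximation across the unit root for an AR(1) model with non-zero intercept driven by a stationary Gaussian noise}
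\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first order autoregression with intercept $\alpha\neq0$, started at zero and driven by an arbitrary stationary Gaussian noise whose covariance matrix is known and invertible. For every sample size $n\ge3$, we bound the total variation distance between the studentized maximum likelihood estimators and the standard normal law. The constant does not depend on the noise, and the bound is uniform over all slopes $\theta$ bounded away from $-1$, including the unit root and the explosive slopes. We prove a matching lower bound under a spectral condition that holds for fractional Gaussian and fractional ARIMA noise. For these noises, with Hurst parameter $H\in(0,1)$ and fixed $\alpha\neq 0$, the uniform error has exact order $n^{-(1-H)/(3-2H)}$. This order is attained at $1-\theta\asymp n^{-1/(3-2H)}$, and not at the unit root. For ARFIMA$(0,d,0)$ noise with unknown scale and efficiently estimated $d$, an explicit correction gives confidence sets whose asymptotic level is correct uniformly over the same slopes.
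\end{abstract}
\maketitle

\section{Introduction}
Let $\xi=(\xi_t,t\in\mathbb Z)$ be a centered stationary Gaussian sequence with covariance function $R_\xi$. We observe $X_1,\dots,X_n$ from the model
\begin{equation}\label{AR1}
X_t=\alpha+\theta X_{t-1}+\xi_t,\qquad X_0=0,
\end{equation}
and want to infer $\theta$ and $\alpha$. Lu \cite{Lu} takes $R_\xi$ to be known, with $R_\xi(k)\sim C|k|^{2H-2}$, and obtains the joint asymptotic normality of two moment estimators for fixed $\theta\in(0,1)$ and $H\in(\frac12,\frac34)$. For $\alpha=0$, a Berry--Esseen bound in the same range is given in \cite{CTL}. Also for $\alpha=0$ and fixed $|\theta|<1$, the maximum likelihood estimator is asymptotically normal when the noise is regular \cite{BCK}; see \cite{Soltane} for its efficiency and \cite{CM} for likelihood theory of stationary Gaussian arrays.

The main difficulty of autoregressive inference lies near $\theta=1$. Without intercept, the least squares $t$-statistic is not asymptotically normal there, whether the noise is white \cite{DF} or has long memory \cite{Sowell,BC}. Approximations at a fixed $\theta$ therefore do not justify confidence sets, and uniform ones are needed \cite{Mikusheva,ALZ}. For short memory noise, a non-zero intercept restores normality at $\theta=1$ \cite{West}. For independent errors, the model with intercept has been studied along various sequences $\theta_n$ in \cite{Fei,LL,LP}; the explosive case goes back to \cite{Anderson}. We know of no uniform result for general dependent noise in this literature, and of no uniform rate for \eqref{AR1} even when the noise is white.

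In this paper we show that a non-zero intercept gives uniform normality across the unit root for \emph{every} stationary Gaussian noise with invertible covariance matrices, and we quantify the error. The moment estimators have no meaning for $\theta\ge1$, so we use maximum likelihood.

Let $\Gamma_n=(R_\xi(s-t))_{s,t\le n}$ be invertible. As in \cite{Lu,CTL,BCK}, it is known, except in Theorem~\ref{feasible}. For $x,x'\in\mathbb R^n$ put
$$\ip{x}{x'}_\Gamma=x^{\top}\Gamma_n^{-1}x',\qquad \bar x=\ip{x}{\one}_\Gamma/\|\one\|_\Gamma^2,\qquad \one=(1,\dots,1)^\top .$$
With $X=(X_1,\dots,X_n)^\top$, $L=(X_0,\dots,X_{n-1})^\top$ and $q=\|L-\bar L\one\|_\Gamma$, the maximum likelihood estimators are
$$\hat\theta_n=q^{-2}\ip{L-\bar L\one}{X}_\Gamma,\qquad \hat\alpha_n=\bar X-\hat\theta_n\bar L .$$
Note that $q>0$ whenever $n\geq 2$ and $X_1\ne0$. Studentizing by the observed information gives
$$G_{n,1}=q(\hat\theta_n-\theta),\qquad G_{n,2}=\|\one\|_\Gamma\big(\hat\alpha_n-\alpha+\bar L(\hat\theta_n-\theta)\big).$$
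Thus $G_{n,1}$ is the $t$-statistic of $\theta$, and $G_{n,1}^2+G_{n,2}^2$ is twice the log-likelihood ratio for $(\theta,\alpha)$. Denote
$$D_n(\theta,\alpha)=d_{TV}\big((G_{n,1},G_{n,2}),\,\cN_2(0,I)\big).$$

Let $\nu$ be the spectral measure on the unit circle $\mathbb T$, so that $R_\xi(k)=\int z^k\,\dif\nu$, and put $\lambda=\lambda(z)=|1-z|$. The noise enters our bounds only through
\begin{equation}\label{Delta}
\sigma(\tau)^2=\int\frac{\dif\nu}{1+\tau^2\lambda^2},\qquad
\Delta_n(\alpha)=1\wedge\inf_{\tau\ge0}\Big(\sqrt{\frac\tau n}+\frac{\sigma(\tau)}{|\alpha|}\Big),\qquad \Delta_n(0)=1 .
\end{equation}
By \eqref{sigmavar} below, $\sigma(\tau)$ measures the size of an average of $\tau$ consecutive values of the noise.

\begin{thm}\label{upper}
For each $\eta>0$ there is a constant $C$, depending only on $\eta$, with the following properties. Let $n\ge3$, $\alpha\ne0$, $|1+\theta|\ge\eta$, and let $\Gamma_n$ be invertible. Then:
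\begin{enumerate}
\item[(1)] $D_n(\theta,\alpha)\le C\Delta_n(\alpha)$;
\item[(2)] $D_n(\theta,\alpha)\le C\sigma(\tau)/|\alpha|$ if $1\le\tau\le n$ and $|1-\theta|\le1/\tau$.
\end{enumerate}
Moreover, for every fixed noise with all $\Gamma_n$ invertible and every $\alpha_0>0$,
\begin{equation}\label{qualitative}
\lim_{n\to\infty}\ \sup_{|\alpha|\ge\alpha_0}\ \sup_{|1+\theta|\ge\eta}D_n(\theta,\alpha)=0 .
\end{equation}
\end{thm}

The lower bound needs an assumption. Let $\omega$ be normalized arc length on $\mathbb T$, let $h$ be the density of the absolutely continuous part of $\nu$ with respect to $\omega$, and let $P_u(z)=(1-|u|^2)/|z-u|^2$ be the Poisson kernel.

\begin{hyp}\label{hyp}
We have $\nu\neq0$, and there is $C_0<\infty$ such that
$$\int P_u\,\dif\nu\le C_0\exp\int P_u\log h\,\dif\omega,\qquad 0\le u<1 .$$
\end{hyp}
This says that the entropy function of Bessonov and Denisov \cite{BD} is bounded on one radius. We write $d_K$ for the Kolmogorov distance.

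\begin{thm}\label{lower}
Under Hypothesis~\ref{hyp} there are $c>0$ and $N\geq 1$, depending only on $C_0$, such that for all $n\ge N$, $\alpha\in\mathbb R$ and $1\le\tau\le n/N$,
\begin{equation}\label{window}
\sup_{\frac1{N\tau}\le1-\theta\le\frac1\tau}d_K\big(G_{n,1},\cN(0,1)\big)\ge c\min\Big(\sqrt{\frac\tau n},\frac{\sigma(\tau)}{|\alpha|}\Big).
\end{equation}
Consequently, for $0<\eta\le1$ and $n\ge N$,
\begin{equation}\label{twosided}
c\,\Delta_n(\alpha)\le\sup_{0\le\theta<1}d_K\big(G_{n,1},\cN(0,1)\big)\le\sup_{|1+\theta|\ge\eta}D_n(\theta,\alpha)\le C\Delta_n(\alpha).
\end{equation}
\end{thm}

\begin{corollary}\label{rates}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(1)] Suppose that $\Var(\xi_1+\dots+\xi_k)\asymp k^{2H}$ with $H\in(0,1)$, and fix $\alpha\ne0$. Then
$$\sup_{|1+\theta|\ge\eta}D_n(\theta,\alpha)=O\big(n^{-\frac{1-H}{3-2H}}\big),\qquad \sup_{|1-\theta|\le1/n}D_n(\theta,\alpha)=O\big(n^{-(1-H)}\big).$$
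If Hypothesis~\ref{hyp} also holds, the first order is exact, and it is attained along a sequence with $1-\theta_n\asymp n^{-1/(3-2H)}$.
\item[(2)] Under Hypothesis~\ref{hyp}, $\sup_{|1+\theta|\ge\eta}D_n(\theta,\alpha_n)\to0$ if and only if $|\alpha_n|/\sigma(n)\to\infty$.
\end{enumerate}
\end{corollary}

The upper bounds in (1) hold under the covariance hypothesis of \cite{Lu} alone, for all $H\in(\frac12,1)$. For white noise the exact uniform rate is $n^{-1/4}$. The exponent comes from two competing effects. When $\theta=1-1/\tau$, the sample covers $n/\tau$ relaxation times, which accounts for the term $\sqrt{\tau/n}$. The initial climb from $0$ to the mean $\alpha\tau$ acts as a deterministic regressor with signal-to-noise ratio $|\alpha|/\sigma(\tau)$. Either effect produces normality, and the error is largest when the two balance.

Finally, we let the memory be unknown. Let $\xi$ be ARFIMA$(0,d,0)$ noise, that is, $\dif\nu=s^2\lambda^{-2d}\dif\omega$ with $|d|<\frac12$ and $s>0$. Let $S_n$ be $n^{-1/2}$ times the derivative in $d$ of the log-density of $(\xi_1,\dots,\xi_n)$. Take estimators $(\hat d,\hat s)$ that do not change when a constant is added to the data and that, applied to $\xi$, satisfy
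\begin{equation}\label{efficient}
\hat s\xrightarrow{P}s,\qquad \sqrt n(\hat d-d)=\frac6{\pi^2}S_n+o_P(1).
\end{equation}
This is the usual expansion of an efficient estimator; for long memory, Gaussian maximum likelihood applied to the centered data is the standard example \cite{Dahlhaus}. Compute $(\hat d,\hat s)$ from the residuals $X_t-\theta X_{t-1}$, and let $\hat G_n(\theta)$ be $G_{n,1}$ computed with the estimated covariance. Put
$$J(\theta)=\sqrt{1-\theta^2}\,\sum_{k\ge1}\frac{\theta^{k-1}}k\quad(|\theta|<1),\qquad J(\theta)=0\quad(|\theta|\ge1).$$
The function $J$ is continuous, and $J^2<\pi^2/6$ by the Cauchy--Schwarz inequality.

\begin{thm}\label{feasible}
Let $\xi$ be ARFIMA$(0,d,0)$ noise and assume \eqref{efficient}. For fixed $d$, $s$, $\alpha\ne0$ and $\eta>0$,
$$\lim_{n\to\infty}\ \sup_{|1+\theta|\ge\eta}d_K\bigg(\frac{\hat G_n(\theta)}{\sqrt{1-6J(\theta)^2/\pi^2}},\ \cN(0,1)\bigg)=0 .$$
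\end{thm}
Inverting this statistic with normal critical values gives a confidence set for $\theta$. It uses neither the values of $\alpha,d,s$ nor the knowledge of whether the model is stable, integrated or explosive. The correction is of the type described by Pierce \cite{Pierce}.

\begin{example}
Fractional Gaussian noise with $H\in(0,1)$ has $\dif\nu=h\,\dif\omega$ with $h\asymp\lambda^{1-2H}$. So does stationary invertible ARFIMA noise with $d=H-\frac12$. Both sides of the inequality in Hypothesis~\ref{hyp} are then of order $(1-u)^{1-2H}$, so all of Corollary~\ref{rates} applies.
\end{example}

\begin{example}
All $\Gamma_n$ are invertible exactly when $\nu$ has infinite support. Hence \eqref{qualitative} also covers band-limited noise, noise with singular spectrum and non-ergodic noise, provided the support is infinite.
\end{example}

\begin{remark}
The point $\theta=-1$ must be excluded, since for white noise $G_{n,1}$ has a limit of Dickey--Fuller type there. The initial condition also matters: starting at a constant $x_0$ amounts to replacing $\alpha$ by $\alpha-(1-\theta)x_0$.
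\end{remark}

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. The constants depend only on $\eta$ in Section~\ref{sec3} and only on $C_0$ in the proof of Theorem~\ref{lower}. In Section~\ref{sec5} they may depend on all the fixed parameters.

\section{Preliminary}
We use three classical theorems. The first two can be found in \cite[Chapters 3 and 4]{GS}, and the third in \cite[Chapter 3]{NP}. For a function $f$ on $\mathbb T$, $\|f\|$ is its norm in $L^2(\nu)$.

\begin{thm}[Carath\'eodory--Fej\'er]\label{CF}
A positive semidefinite $n\times n$ Toeplitz matrix of rank $r<n$ has entries $\sum_{j=1}^rm_jz_j^{s-t}$, with distinct $z_j\in\mathbb T$ and $m_j>0$. This representation is unique.
\end{thm}

\begin{thm}[Szeg\H{o}]\label{Sz}
If $f$ is analytic near the closed unit disc and $|u|<1$, then
$$\|f\|^2\ge(1-|u|^2)\,|f(u)|^2\exp\int P_u\log h\,\dif\omega .$$
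\end{thm}

\begin{thm}[Stein]\label{St}
Let $Z\sim\cN(0,1)$ and let $f:\mathbb R\to[0,1]$ be continuous. There is $\varphi\in C^1$ with $|\varphi|,|\varphi'|\le2$ and $\varphi'(x)-x\varphi(x)=f(x)-Ef(Z)$.
\end{thm}

We also use the equivalence of all $L^p$ norms, $1\le p<\infty$, for Gaussian polynomials of bounded degree, with constants independent of the dimension.

The function $\sigma$ is continuous and non-increasing, and
\begin{equation}\label{doubling}
\sigma(0)\le\sqrt5\,\sigma(1),\qquad \sigma(\tau/x)\le x\,\sigma(\tau)\quad(x\ge1).
\end{equation}
The polynomials $p_k(z)=1+z+\dots+z^{k-1}$ satisfy
\begin{equation}\label{pk}
|p_k|\le k\wedge\frac2\lambda\ \text{ and }\ \lambda|p_k|^2\le2|p_k|\ \text{ on }\mathbb T,\qquad |p_k(z)|\ge\frac k2\ \text{ if }(k-1)|z-1|\le\frac14 .
\end{equation}
Since $\sum_{i\le k}\sin^2(i\phi/2)\asymp k(1\wedge k^2\phi^2)$ for $|\phi|\le\pi$, we have $k^{-3}\sum_{i\le k}|p_i|^2\asymp(1+k^2\lambda^2)^{-1}$ on $\mathbb T$. Hence, with absolute constants,
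\begin{equation}\label{sigmavar}
\sigma(k)^2\asymp k^{-3}\sum_{i=1}^k\Var(\xi_1+\dots+\xi_i),\qquad k=1,2,\dots
\end{equation}

\section{Proofs of The Upper Bound}\label{sec3}
We first find coordinates in which the autoregressive filter is a diagonal operator plus an operator of rank one. The rank one part can be arbitrarily large, and Proposition~\ref{gauss} is a normal approximation that allows for this. Propositions~\ref{near} and~\ref{far} then estimate its terms for an arbitrary spectral measure.

Put $m_0=\|\one\|_\Gamma^{-2}$. The matrix $\Gamma_n-m_0\one\one^\top$ is Toeplitz, positive semidefinite and of rank $n-1$. With $z_0=1$, Theorem~\ref{CF} gives
\begin{equation}\label{quad}
R_\xi(k)=\sum_{j=0}^{n-1}m_jz_j^k,\qquad|k|<n .
\end{equation}
The $n$ nodes are distinct because $\Gamma_n$ has rank $n$. By uniqueness, $\sum m_j\delta_{z_j}$ is invariant under conjugation. We have $\|p\|^2=\sum m_j|p(z_j)|^2$ for polynomials of degree less than $n$. Writing $\lambda_j=|1-z_j|$ and applying \eqref{doubling} and \eqref{sigmavar} to both measures, we get
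\begin{equation}\label{sigman}
\sum_{j=0}^{n-1}\frac{m_j}{1+\tau^2\lambda_j^2}\asymp\sigma(\tau)^2\quad(0\le\tau\le n);\qquad\text{in particular }m_0\lesssim\sigma(n)^2 .
\end{equation}

Let $\mathcal H$ be the set of vectors in $\mathbb C^{n-1}$ that take conjugate values at conjugate nodes. With the Hermitian product, it is a real Euclidean space of dimension $n-1$. By \eqref{quad}, $\Gamma_n=\Phi\Phi^*$ with $\Phi_{tj}=\sqrt{m_j}z_j^{t-1}$. So every $x\in\mathbb R^n$ has a unique expansion
$$x_t=\bar x+\sum_{j\ge1}\sqrt{m_j}\,\tilde x_jz_j^{t-1},\quad\tilde x\in\mathcal H,\qquad\text{and}\qquad\ip{x}{x'}_\Gamma=\frac{\bar x\,\bar x'}{m_0}+\ip{\tilde x}{\tilde x'}.$$
In particular $\eps_0=\bar\xi/\sqrt{m_0}$ and $\eps=\tilde\xi$ are independent standard Gaussian elements of $\mathbb R$ and $\mathcal H$.

Let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange polynomials of the nodes. For $\theta\neq-1$ and $j\ge1$ define
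$$b_j=\frac1{z_j-\theta},\qquad v_j(z)=\frac{\ell_j(z)}{(z-1)\sqrt{m_j}},\qquad w_j=(1-\theta)\sqrt{m_j}\,\overline{b_j}.$$
Each $v_j$ is a polynomial. Let $B$ be multiplication by $(b_j)$ on $\mathcal H$, let $v=v(\theta)$, and let $A=B+vw^\top$, that is, $Ax=Bx+\ip wxv$. Denote
\begin{equation}\label{notation}
M=\|B\|_{op},\quad F=\|B\|_{HS},\quad t_1=\tr B,\quad t_2=\tr B^2,\quad V=|v|,\quad W=|w|,\quad\gamma=\ip vw .
\end{equation}
Here $t_1=\sum_{j\ge1}b_j$ and $t_2=\sum_{j\ge1}b_j^2$. Finally put $\kappa=|1-\theta|$ and $\kappa_*=\kappa\wedge1$.

\begin{prop}\label{rep}
Let $a=\alpha+\sqrt{m_0}\,\eps_0$, $y=a+\ip w\eps$ and $\zeta=B\eps+yv=av+A\eps$. Then
\begin{equation}\label{Grep}
q=|\zeta|,\qquad G_{n,1}=\ip\zeta\eps/|\zeta|,\qquad G_{n,2}=\eps_0 .
\end{equation}
With $\alpha$ and $\xi$ held fixed,
\begin{equation}\label{deriv}
\partial_\theta\zeta=\bar Lv+A\zeta,\qquad(1-\theta)\bar L=a-\ell_0(\theta)y .
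\end{equation}
Moreover,
\begin{equation}\label{traces}
(1-\theta^2)F^2=n-1+2\theta t_1,\qquad(1-\theta)(t_1+\gamma)=\ell_0(\theta)-1,
\end{equation}
and for polynomials $p$ and $z\in\mathbb C$,
\begin{align}
|p(z)|&\le|v(z)|\,\|\lambda p\|&&\text{if }\deg p\le n-2,\label{test1}\\
|p(\theta)-p(1)\ell_0(\theta)|&\le\kappa V\|p\|&&\text{if }\deg p\le n-1.\label{test2}
\end{align}
\end{prop}
\begin{proof}
By continuity we may assume $\theta\ne1$. Put $b_0=1/(1-\theta)$. If the recursion is driven by the input $z_k^{t-1}$, its lagged output is
$$b_k(z_k^{t-1}-\theta^{t-1})=b_kz_k^{t-1}-b_k\sum_{j\geq0}\ell_j(\theta)z_j^{t-1}.$$
By linearity, the lagged output $x'$ of an input $x$ satisfies
$$\tilde x'=\bar xv+A\tilde x,\qquad(1-\theta)\bar x'=\bar x-\ell_0(\theta)\big(\bar x+\ip w{\tilde x}\big).$$
The input $\alpha\one+\xi$ has lagged output $L$. So $\tilde L=\zeta$, which gives \eqref{Grep} and the formula for $\bar L$. Differentiating \eqref{AR1} shows that the input $L$ has lagged output $\partial_\theta L$. This completes \eqref{deriv}.

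The first identity in \eqref{traces} is the sum of the identities $(1-\theta^2)|b_j|^2=1+2\theta\operatorname{Re}b_j$. Differentiating $\sum\ell_j=1$ at $\theta$ gives $\sum_{j\ge0}\ell_j(\theta)b_j=\sum_{j\ge0}b_j$. Since $\gamma=-\sum_{j\ge1}\ell_j(\theta)b_j$, the second identity follows. For \eqref{test1} and \eqref{test2}, apply Lagrange interpolation to $(z-1)p(z)$ and to $p(z)$, and then the Cauchy--Schwarz inequality.
\end{proof}

The next proposition holds for any operator $B$ and any vectors $v,w$ of a Euclidean space, with the notation \eqref{notation}. It combines Stein's equation with Gaussian integration by parts, in the manner of \cite{NP}. Call $\Lambda>0$ \emph{admissible} if $\Lambda\ge M+|t_1|+|t_2|^{1/2}$, and put
$$U=F+\Lambda,\qquad Q=Q(y)=U+|y|V,\qquad\cE(y)=\frac\Lambda Q+\frac{MVW+|\gamma|U}{Q^2}.$$

\begin{prop}\label{gauss}
Let $a\in\mathbb R$ be fixed, let $\eps$ be standard Gaussian, $y=a+\ip w\eps$, and suppose that $\zeta=B\eps+yv\ne0$ a.s. Put $T=\ip\zeta\eps/|\zeta|$. For every admissible $\Lambda$,
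$$d_{TV}\big(T,\cN(0,1)\big)\le C\,\cE^*,\qquad\cE^*:=E\,\cE(a+\sqrt2\,WZ),$$
where $Z\sim\cN(0,1)$ and $C$ is an absolute constant.
\end{prop}
\begin{proof}
Put $q=|\zeta|$, $\ee=\zeta/q$ and $\Pi=I-\ee\ee^\top$. As a function of $\eps$, the vector $\ee$ has Jacobian $\Pi A/q$. Thus $\operatorname{div}\ee=R_1$ and $\ip\ee{\nabla T}=1+R_2$, where
$$R_1=\frac{\tr(\Pi A)}q,\qquad R_2=\frac{\ip{\Pi A\ee}\eps}q .$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Below, $\chi$ and $\chi'$ are evaluated at $q/\Lambda$. If $\varphi\in C^1$ and $\varphi,\varphi'$ are bounded, integration by parts for the vector field $\chi\varphi(T)\ee$ gives
\begin{equation}\label{ibp}
E\big[\chi\,(T\varphi(T)-\varphi'(T))\big]=E\Big[\chi\varphi(T)R_1+\chi\varphi'(T)R_2+\frac{\chi'}\Lambda\varphi(T)\ip\ee{A\ee}\Big].
\end{equation}

Write $\ip w\eps=WZ$, taking $Z$ independent of $\eps$ if $W=0$. Let $\cO(x)$ denote a quantity bounded in absolute value by $x\Theta$, where $E[\Theta^p\mid Z]\le C_p(1+|Z|)^{C_p}$ for all $p\geq1$, with absolute constants. Such factors $\Theta$ are stable under sums and products. A polynomial of degree at most two in $\eps$ with $L^2$ norm $x$ is $\cO(x)$, as one sees by expanding it in powers of $Z$. Therefore
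\begin{gather*}
|B\eps|^2=F^2+\cO(MF),\qquad\ip{B\eps}v=\cO(MV),\qquad\ip{B\eps}w=\cO(MW),\\
\ip{B\eps}\eps=\cO(U),\qquad\ip v\eps=\cO(V),\qquad\ip\zeta\eps=\cO(Q),\qquad\ip{B\zeta}\eps=\cO(\Lambda Q).
\end{gather*}
It follows that $q^2=F^2+y^2V^2+\cO(MQ)$. Hence $Q^2\le3q^2+\cO(\Lambda Q)$, and so
\begin{equation}\label{Qq}
Q\le2q+\cO(\Lambda).
\end{equation}
In particular $1-\chi\le1_{\{q\le2\Lambda\}}=\cO(\Lambda/Q)$.

Now work on $\{q\ge\Lambda\}$. There \eqref{Qq} gives $1/q=\cO(1/Q)$ and $T=\cO(1)$. The rank one part is controlled by the identity
$$\Pi v=\big(\ip\ee{B\eps}\,v-\ip\ee v\,B\eps\big)/q ,$$
which follows from $q\ee=B\eps+yv$. We obtain
$$\ip{\Pi v}w=\cO\Big(\frac{|\gamma|U+MVW}Q\Big),\qquad\ip{\Pi v}\eps=\cO\Big(\frac{UV}Q\Big),\qquad\ip w\ee=\cO\Big(\frac{MW+|y\gamma|}Q\Big).$$
Insert these estimates into
$$qR_1=t_1-\ip\ee{B\ee}+\ip{\Pi v}w,\qquad qR_2=\ip{B\ee}\eps-T\ip\ee{B\ee}+\ip w\ee\ip{\Pi v}\eps .$$
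Since $U\le Q$ and $|y|V\le Q$, both $R_1$ and $R_2$ are $\cO(\cE(y))$.

Where $\chi'\ne0$ we have $Q=\cO(\Lambda)$, so $1/\Lambda=\cO(1/Q)$ and $|\gamma|/\Lambda=\cO(|\gamma|U/Q^2)$. As $\ip\ee{A\ee}=\ip\ee{B\ee}+\gamma-\ip{\Pi v}w$, also $\chi'\Lambda^{-1}\ip\ee{A\ee}=\cO(\cE(y))$. By Theorem~\ref{St} and \eqref{ibp},
$$d_{TV}(T,\cN(0,1))\le C\,E\big[(1+|Z|)^C\cE(a+WZ)\big].$$
The inequality $(1+|x|)^Ce^{-x^2/2}\lesssim e^{-x^2/4}$ finishes the proof.
\end{proof}

We return to the model and assume $|1+\theta|\ge\eta$. Then $||\theta|-1|\asymp\kappa$, so $|z-\theta|\asymp\kappa+\lambda$ on $\mathbb T$. With \eqref{sigman} this gives
\begin{equation}\label{W}
|b_j|\asymp\frac1{\kappa+\lambda_j},\qquad W^2\asymp\sum_{j\ge1}\frac{m_j\kappa^2}{(\kappa+\lambda_j)^2}\lesssim\sigma\big(n\wedge\kappa_*^{-1}\big)^2 .
\end{equation}

\begin{prop}\label{near}
If $\kappa\le1/n$, there is an admissible $\Lambda\asymp V\sigma(n)$, and $n+VW\lesssim\Lambda$.
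\end{prop}
\begin{proof}
Apply \eqref{test1} to $p_k^2$ with $k=\lceil n/8\rceil$. By \eqref{pk}, $n^2\lesssim Vn\sigma(n)$, that is, $n\lesssim V\sigma(n)$. By \eqref{W}, $W\lesssim\sigma(n)$. We have $M\le F$ and $|t_2|\le F^2$, and \eqref{traces} gives $|t_1|\lesssim n+\kappa F^2$. It remains to show that
\begin{equation}\label{nearclaim}
F(1+\kappa F)\lesssim V\sigma(n).
\end{equation}
This is clear if $F\le n$, so assume $F>n$.

Let $z_1$ be a node nearest to $1$ among $z_1,\dots,z_{n-1}$. It is not real, since $n\ge3$. Put $x^2=\lambda_1^2\sum_{j\ge1}\lambda_j^{-2}$. Then $n\lambda_1<F\lambda_1\lesssim x$. Let $p(z)=\prod'(z-z_j)$, where the product omits $1$, $z_1$ and $\overline{z_1}$. For the remaining nodes, $|z_1-z_j||z_1-\overline{z_j}|=\lambda_j^2-\lambda_1^2$ and $|\theta-z_j|^2=\kappa^2+\theta\lambda_j^2$. Hence
$$\frac{|p(z_1)|^2}{|p(1)|^2}=\prod\nolimits'\Big(1-\frac{\lambda_1^2}{\lambda_j^2}\Big)\le e^{2-x^2},\qquad\frac{|p(\theta)|^2}{|p(1)|^2}=\theta^{n-3}\prod\nolimits'\Big(1+\frac{\kappa^2}{\theta\lambda_j^2}\Big)\gtrsim1+\kappa^2F^2 .$$
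The last step uses $\kappa|b_1|\le1$ for the two omitted terms of $F^2$. Since $\|\lambda p\|^2=2m_1\lambda_1^2|p(z_1)|^2$, inequality \eqref{test1} yields
$$F(1+\kappa F)\lesssim FV\sqrt{m_1}\,\lambda_1e^{-x^2/2}\lesssim V\sqrt{m_1}\,xe^{-x^2/2}.$$
By \eqref{sigman}, $\sqrt{m_1}\lesssim(1+n\lambda_1)\sigma(n)\lesssim(1+x)\sigma(n)$. This proves \eqref{nearclaim}.
\end{proof}

Further from the unit root, the traces of $B$ can be large only when the rank one part is exponentially larger.

\begin{prop}\label{far}
If $\kappa>1/n$, there is $K\asymp\kappa VW$ with $K\ge e\max(1,|\theta|^{n-1})$, and an admissible $\Lambda\asymp\kappa^{-1}\log K$, such that $g:=\kappa U\geq1$ and
$$g\gtrsim\sqrt{n\kappa_*},\qquad\kappa|\gamma|\lesssim K^{1/4}+\kappa V\sigma(n).$$
\end{prop}
\begin{proof}
Put $\iota=0$ if $|\theta|<1$ and $\iota=n-1$ if $|\theta|>1$; terms multiplied by $\iota$ are absent in the first case. Let $\mathcal D$ be the disc with center $\theta$ and radius $||\theta|-1|/2\asymp\kappa$. Put $k=\lceil1/(8\kappa)\rceil$, so that $2k\le n$. For $z\in\mathcal D$ we have $|z-1|\le2\kappa$, and hence $|p_k(z)|\ge k/2$. On $\mathbb T$, \eqref{pk} gives $\lambda|p_k|^2\lesssim k\kappa/(\kappa+\lambda)$. The node $z_0$ does not contribute to $\|\lambda p_k^2\|$, so this norm is $\lesssim kW$ by \eqref{W}.

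Apply \eqref{test1} to $p_k^2$ if $|\theta|<1$, and to $z^{n-2k}p_k^2$ if $|\theta|>1$. In the second case use $k|z|^{1-2k}\gtrsim k/(1+2\kappa)\gtrsim1/\kappa$. We get
$$|v(z)|\gtrsim\frac{|z|^\iota}{\kappa W},\qquad z\in\mathcal D .$$
Let $\Omega(z)=\prod_{j\ge1}(z-z_j)$. Each $v_j$ is a constant multiple of $\Omega(z)/(z-z_j)$, so $|v(z)|\le2V|\Omega(z)/\Omega(\theta)|$ on $\mathcal D$. Therefore, if $K$ is a sufficiently large constant multiple of $\kappa VW$, the harmonic function
$$\log K+\log|\Omega(z)/\Omega(\theta)|-\iota\log|z|$$
is at least $1$ on $\mathcal D$. Its value at $\theta$ is $\log K-\iota\log|\theta|\le\log K$. This proves the lower bound for $K$.

For a positive harmonic function on a disc of radius $r$, the derivatives of order $i$ at the center are at most $C_ir^{-i}$ times the value at the center. Since $(\log\Omega)'(\theta)=-t_1$ and $(\log\Omega)''(\theta)=-t_2$,
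$$|t_1+\iota/\theta|\lesssim\kappa^{-1}\log K,\qquad|t_2-\iota/\theta^2|\lesssim\kappa^{-2}\log K .$$
If $|\theta|>1$, then $\iota\kappa/|\theta|\lesssim\iota\log|\theta|\le\log K$. Also $M\lesssim1/\kappa$ by \eqref{W}. So a sufficiently large constant multiple $\Lambda$ of $\kappa^{-1}\log K$ is admissible, and $g\ge\log K\ge1$.

If $|\theta|<1$, then \eqref{traces} gives $n\kappa\lesssim\kappa^2F^2+\kappa\Lambda\lesssim g^2$. If $|\theta|>1$, then $g\ge(n-1)\log|\theta|\gtrsim n\kappa_*\ge\sqrt{n\kappa_*}$.

Finally apply \eqref{test2} to $p=p_l/l$ with $l=\lceil n/4\rceil$. Here $p(1)=1$, $\|p\|\lesssim\sigma(n)$ and $|p(\theta)|\le K^{1/4}$. Thus $|\ell_0(\theta)|\lesssim K^{1/4}+\kappa V\sigma(n)$. The bound for $\gamma$ now follows from \eqref{traces}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Condition on $\eps_0$, which fixes $a$, and choose $\Lambda$ by Proposition~\ref{near} or~\ref{far}. We claim that for $1\le\tau\le n$,
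\begin{equation}\label{cond}
\cE^*\lesssim\frac{\sigma(\tau)}{|a|}\quad\text{if }\kappa_*\le\frac1\tau,\qquad\qquad\cE^*\lesssim\delta:=\sqrt{\frac\tau n}+\frac{\sigma(\tau)}{|a|}\quad\text{in all cases}.
\end{equation}

Suppose $\kappa\le1/n$. Since $|\gamma|\le VW\lesssim\Lambda$ and $M\le U\le Q$, we have $\cE(y)\lesssim\Lambda/Q\lesssim1\wedge(\sigma(n)/|y|)$. Distinguishing whether $\sqrt2\,W|Z|\le|a|/2$ or not, we get $\cE^*\lesssim(\sigma(n)+W)/|a|\lesssim\sigma(n)/|a|$. This implies \eqref{cond}.

Suppose $\kappa>1/n$, and put $u=|a|/(\sqrt2\,W)$. Up to constants, $\kappa Q(a+\sqrt2\,WZ)$ has the law of $g+K|u+Z|$. We have
$$E\frac1{g+K|u+Z|}\lesssim\frac{\log K}{g+K(1+u)},\qquad E\frac1{(g+K|u+Z|)^2}\lesssim\frac1{g\,(g+K(1+u))}.$$
Indeed, both bounds are trivial if $K(1+u)\le g$. Otherwise split at $|u+Z|=(1+u)/2$, and note that below this level the density of $u+Z$ is $\lesssim(1+u)^{-2}$. Since $\kappa^2MVW\lesssim K$ and $\log^2K\lesssim K^{1/4}$, it follows that
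\begin{equation}\label{Estar}
\cE^*\lesssim\frac{K^{1/4}+\kappa|\gamma|}{g+K(1+u)}+\frac1{g(1+u)} .
\end{equation}
As $\kappa|\gamma|\le\kappa VW\lesssim K$, this is $\lesssim1/u\lesssim W/|a|$. By \eqref{W}, the first part of \eqref{cond} follows.

For the second part we may assume $x:=\kappa_*\tau>1$. Proposition~\ref{far} gives $g\gtrsim\sqrt x/\delta$. By \eqref{W} and \eqref{doubling}, $W\lesssim x\sigma(\tau)$, so $u\gtrsim1/(x\delta)$. Therefore
$$g+Ku\ge g^{2/3}(Ku)^{1/3}\gtrsim K^{1/3}/\delta .$$
Also $Ku\asymp\kappa V|a|$. Inserting the bound for $\gamma$ from Proposition~\ref{far} into \eqref{Estar} gives $\cE^*\lesssim\delta+\sigma(n)/|a|+1/g\lesssim\delta$. This proves \eqref{cond}.

Since $G_{n,2}=\eps_0$ is standard normal, $D_n(\theta,\alpha)$ is the expected total variation distance between the conditional law of $G_{n,1}$ and $\cN(0,1)$. That distance is $\lesssim\cE^*$ by Proposition~\ref{gauss}. Moreover $P(|a|<|\alpha|/2)\lesssim\sqrt{m_0}/|\alpha|\lesssim\sigma(n)/|\alpha|$. So \eqref{cond} holds with $D_n(\theta,\alpha)$ and $\alpha$ in place of $\cE^*$ and $a$. This gives (2), and it gives (1) for the range $1\le\tau\le n$ of the infimum in \eqref{Delta}. The range $\tau>n$ is trivial. For $\tau<1$, use the first part of \eqref{cond} at $\tau=1$, which applies to every $\theta$ under consideration.

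For \eqref{qualitative}, let $\nu'=\nu-\nu(\{1\})\delta_1$, with corresponding function $\sigma'$. Then $\nu'$ has infinite support, and $\sigma'(\tau)\to0$ as $\tau\to\infty$. The representations \eqref{quad} for $\nu$ and $\nu'$ differ only in $m_0$, on which $B,v,w$ do not depend. So, given $a$, the distance from $G_{n,1}$ to $\cN(0,1)$ is $\lesssim\sqrt{\tau/n}+\sigma'(\tau)/|a|$. A normal variable $a$ with mean $\alpha$ and any variance satisfies $P(|a|\le r|\alpha|)\lesssim r$. Hence, for $|\alpha|\ge\alpha_0$,
$$D_n(\theta,\alpha)\lesssim r+\sqrt{\tau/n}+\sigma'(\tau)/(r\alpha_0).$$
Let $n\to\infty$, then $\tau\to\infty$, and then $r\to0$.
\end{proof}

\section{The Lower Bound}\label{sec4}
We show that the bias of $G_{n,1}$ has the order of the upper bound, and then detect it with a bounded test function, an idea also used in \cite{NP15}. We do not compute the bias at any single slope. We bound it by a derivative in $\theta$ and integrate.

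\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\theta=1-\kappa$ with $N_0/n\le\kappa\le1$, where $N_0$ is a sufficiently large constant. We use Section~\ref{sec3} with $\eta=1$, and write $T=G_{n,1}$. Denote
$$\delta(\kappa)=\Big(n\kappa+\frac{\alpha^2}{\sigma(1/\kappa)^2}\Big)^{-1/2},\qquad q_0(\kappa)=\frac1{\kappa\,\delta(\kappa)} .$$

\emph{Step 1: deterministic estimates.} Theorem~\ref{Sz} and Hypothesis~\ref{hyp} give
\begin{equation}\label{eval}
\|f\|\gtrsim\sigma(1/\kappa)\,|f(\theta)|
\end{equation}
for every $\kappa\in(0,1]$. Take $f(z)=\kappa(1-z)/(1-\theta z)^2$, for which $f(\theta)\ge\frac14$. With $\tau=1/\kappa\ge1$ we get
$$-\tau\frac{\dif}{\dif\tau}\sigma(\tau)^2=\int\frac{2\kappa^2\lambda^2}{(\kappa^2+\lambda^2)^2}\,\dif\nu\gtrsim\|f\|^2\gtrsim\sigma(\tau)^2 .$$
Hence $\sigma(n)\le(n\kappa)^{-c}\sigma(1/\kappa)$ for some $c>0$. The polynomials $\ell_j/\sqrt{m_j}$ are orthonormal, so \eqref{eval} also gives
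\begin{equation}\label{kernel}
\frac{\ell_0(\theta)^2}{m_0}+\kappa^2V^2=\sup_{\deg p<n}\frac{|p(\theta)|^2}{\|p\|^2}\lesssim\sigma(1/\kappa)^{-2}.
\end{equation}
Since $m_0\lesssim\sigma(n)^2$, we have $|\ell_0(\theta)|\le1$ when $N_0$ is large. By \eqref{kernel} and \eqref{W}, the number $K$ of Proposition~\ref{far} satisfies $e\le K\lesssim1$. Together with \eqref{traces}, this yields
\begin{equation}\label{regular}
V\asymp\frac1{\kappa\sigma(1/\kappa)},\qquad M+|t_1|+|t_2|^{1/2}+V(W+\sqrt{m_0})\lesssim\frac1\kappa,\qquad F^2\asymp\frac n\kappa .
\end{equation}
In particular $\|A\|_{op}+|\tr A|+|\tr A^2|^{1/2}\lesssim1/\kappa$.

\emph{Step 2: moments.} The vector $\zeta=\alpha v+\sqrt{m_0}\,\eps_0v+A\eps$ is Gaussian. By \eqref{regular}, its covariance has norm at most $\rho=C\kappa^{-2}$ and trace $\Sigma\asymp n/\kappa$. Thus $Eq^2=\Sigma+\alpha^2V^2\asymp q_0^2$. Diagonalizing the covariance and using the concavity of the logarithm gives
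$$Ee^{-xq^2}\le(1+2x\rho)^{-\Sigma/(2\rho)}\exp\Big(-\frac{x\alpha^2V^2}{1+2x\rho}\Big),\qquad x>0 .$$
This is at most $e^{-xEq^2/3}$ for $x\le1/\rho$, and at most $(1+2x\rho)^{-\Sigma/(4\rho)}e^{-Eq^2/(4\rho)}$ for $x\ge1/\rho$. Integrate against $x^3\,\dif x$. Since $\Sigma/\rho\gtrsim N_0$ is large, we obtain $Eq^{-8}\lesssim q_0^{-8}$. In particular
\begin{equation}\label{invq}
Eq^{-1}\asymp q_0^{-1}=\kappa\,\delta(\kappa).
\end{equation}
In every $L^p$ with $p<\infty$, the norms of $\ip\zeta\eps$ and $\kappa\ip{A\zeta}\eps$ are $\lesssim q_0$. Recall that
$$R_1=\frac{\tr A-\ip\ee{A\ee}}q,\qquad R_2=\frac{\ip{A\zeta}\eps}{q^2}-\frac{T\ip\ee{A\ee}}q .$$
H\"older's inequality gives $ET^4\lesssim1$ and $ER_1^2+ER_2^2\lesssim\delta(\kappa)^2$.

Identity \eqref{ibp} holds for every $\Lambda>0$. By these moment bounds we may average it over $\eps_0$ and let $\Lambda\to0$, which gives
$$E[T\varphi(T)-\varphi'(T)]=E[\varphi(T)R_1+\varphi'(T)R_2].$$
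Take $\varphi(x)=e^{-r^2x^2}$ with $r>0$, so that $|\varphi(x)-1|\le r|x|$ and $|\varphi'|\le r$. The function $x\varphi-\varphi'$ has bounded variation and standard normal mean zero. Consequently
\begin{equation}\label{detect}
|ER_1|\le C_r\,d_K\big(T,\cN(0,1)\big)+Cr\,\delta(\kappa).
\end{equation}

\emph{Step 3: the bias.} By \eqref{deriv}, $\partial_\theta q^{-1}=-\ip\ee{A\ee}/q-\bar L\ip\zeta v/q^3$. By \eqref{deriv} and \eqref{traces},
$$\kappa\bar L=(1-\ell_0(\theta))y-\ip w\eps,\qquad\kappa\tr A=-(1-\ell_0(\theta)).$$
Since $q^2-y\ip\zeta v=|B\eps|^2+y\ip v{B\eps}$, we obtain the exact identity
$$R_1=\partial_\theta q^{-1}-\frac{(1-\ell_0(\theta))\big(|B\eps|^2+y\ip v{B\eps}\big)+\ip w\eps\ip\zeta v}{\kappa q^3}.$$
The term containing $|B\eps|^2$ is non-positive, because $\ell_0(\theta)\le1$. By \eqref{regular}, $y\ip v{B\eps}$ and $\ip w\eps\ip\zeta v$ have $L^2$ norms $\lesssim q_0/\kappa$. Hence
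\begin{equation}\label{bias}
R_1\le\partial_\theta q^{-1}+R_3,\qquad E|R_3|\lesssim\delta(\kappa)^2 .
\end{equation}

\emph{Step 4: integration.} Put $\kappa_1=1/\tau$ and $\delta_1=\delta(\kappa_1)$. For $N_1>1$, monotonicity of $\sigma$ gives $q_0(\kappa_1/N_1)\ge\sqrt{N_1}\,q_0(\kappa_1)$, and $\delta(\kappa)\le\sqrt{N_1}\,\delta_1$ for $\kappa_1/N_1\le\kappa\le\kappa_1$. By \eqref{invq}, we can fix $N_1$ so that $Eq^{-1}$ at $\kappa_1/N_1$ is at most half its value at $\kappa_1$, whenever $n\kappa_1\ge N_0N_1$. Integrate \eqref{bias} over $1-\kappa_1\le\theta\le1-\kappa_1/N_1$, take expectations and divide by $\kappa_1$. With suprema over this interval, \eqref{detect} gives
$$c\,\delta_1\le\sup|ER_1|+CN_1\delta_1^2\le C_r\sup d_K\big(T,\cN(0,1)\big)+Cr\sqrt{N_1}\,\delta_1+CN_1\delta_1^2 .$$
If $\tau\le n/N$, then $\delta_1\le N^{-1/2}$. Choose $r$ small and then $N\ge N_0N_1$ large, so that the last two terms total at most $c\delta_1/2$. This proves \eqref{window}.

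For \eqref{twosided}, compare the increasing function $\sqrt{\tau/n}$ with the non-increasing function $\sigma(\tau)/|\alpha|$ on $[1,n/N]$. If they meet, apply \eqref{window} at that point. If the second is always smaller, take $\tau=1$ and use $\Delta_n(\alpha)\le\sigma(0)/|\alpha|\lesssim\sigma(1)/|\alpha|$. If the second is always larger, which includes the case $\alpha=0$, take $\tau=n/N$ and use $\Delta_n(\alpha)\le1$. The upper bound is Theorem~\ref{upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rates}]
(1) If $\nu$ had finite support, the variance of the partial sums would be bounded or of order $k^2$. So all $\Gamma_n$ are invertible. By \eqref{sigmavar}, $\sigma(\tau)\asymp\tau^{H-1}$ for $\tau\ge1$. Take $\tau=n^{1/(3-2H)}$ in \eqref{Delta} and \eqref{window}, and $\tau=n$ in Theorem~\ref{upper}(2).

(2) Put $x=1\wedge(\sigma(n)/|\alpha|)$. Monotonicity of $\sigma$ gives $\Delta_n(\alpha)\ge x$. The choice $\tau=nx^{2/3}$ and \eqref{doubling} give $\Delta_n(\alpha)\le2x^{1/3}$. Now apply \eqref{twosided}.
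\end{proof}

\section{The Asymptotic Normality with Unknown Memory}\label{sec5}
Let $\dif\nu=s^2\lambda^{-2d}\dif\omega$. For a real function $f\in L^1(\nu)$ with $f(\overline z)=f(z)$, let $\Gamma_n[f]$ be the Toeplitz matrix of $f\,\dif\nu$, and put $\cC[f]=\Phi^{-1}\Gamma_n[f](\Phi^*)^{-1}$. This operator on $\mathbb R\oplus\mathcal H$ is unitarily equivalent to the compression of multiplication by $f$ to the polynomials of degree less than $n$ in $L^2(\nu)$. Let $\cC^\circ[f]$ be its compression to $\mathcal H$. Denote
$$\psi=-2\log\lambda=\sum_{k\ne0}\frac{z^k}{|k|},\qquad\psi_l=\sum_{0<|k|\le l}\frac{z^k}{|k|},\qquad\Psi=\cC^\circ[\psi],$$
and let $\Psi_l$ be multiplication by $(\psi_l(z_j))_{j\geq1}$ on $\mathcal H$. Fix $0<\beta<\min(\frac14,1-2d)$.

\begin{prop}\label{toeplitz}
We have $\|\cC[\lambda^{-\beta}]\|_{op}\lesssim n^\beta$, and
$$\lim_{l\to\infty}\limsup_{n\to\infty}\,n^{-1}\|\Psi-\Psi_l\|_{HS}^2=0 .$$
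\end{prop}
\begin{proof}
For $z\in\mathbb T$ let $\mathcal K_n(z)=\sup_{\deg p<n}|p(z)|^2/\|p\|^2$. We bound it by a standard reflection argument (see \cite{MN}). Reflecting zeros of $p$ in $\mathbb T$ does not change $|p|$ on $\mathbb T$, so we may assume that $p$ has no zeros in the open disc. Then $|p(rz)|^2\ge r^n|p(z)|^2$ for $0<r<1$. Theorem~\ref{Sz} at $u=(1-1/n)z$ gives
$$\mathcal K_n(z)\lesssim n(\lambda+1/n)^{2d}.$$
Hence $\|\cC[\lambda^{-\beta}]\|_{op}\le n^\beta+\int_{\lambda<1/n}\lambda^{-\beta}\mathcal K_n\,\dif\nu\lesssim n^\beta$.

Next, $\|\cC[f]\|_{HS}^2\le\int f^2\mathcal K_n\,\dif\nu$. By dominated convergence,
$$\limsup_{n\to\infty}n^{-1}\|\cC[\psi-\psi_l]\|_{HS}^2\lesssim\int(\psi-\psi_l)^2\,\dif\omega,$$
which tends to zero as $l\to\infty$. By \eqref{quad}, the Toeplitz matrices of $\psi_l\,\dif\nu$ and $\sum m_j\psi_l(z_j)\delta_{z_j}$ agree outside two corners of size $l$. So $\cC^\circ[\psi_l]-\Psi_l$ has rank at most $2l$. Its norm is at most $2\sup|\psi_l|$, and the second claim follows.
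\end{proof}

\begin{proof}[Proof of Theorem~\ref{feasible}]
It suffices to prove convergence in law along any subsequence with $|1+\theta_n|\ge\eta$ and $\theta_n\to\theta_\infty\in[-\infty,\infty]$. We put $J(\pm\infty)=0$. At the true slope the residuals are $\alpha+\xi_t$, so \eqref{efficient} applies. Write $T=G_{n,1}$; it is asymptotically standard normal by Theorem~\ref{upper}.

Put $x=\hat d-d=O_P(n^{-1/2})$ and $\cC=\cC^\circ[\lambda^{-2x}]$. Minimizing the estimated quadratic form over the intercept removes the coordinate $j=0$. By the Schur complement formula,
$$\hat G_n(\theta_n)=\frac s{\hat s}\,\frac{\ip\ee{\cC^{-1}\eps}}{\ip\ee{\cC^{-1}\ee}^{1/2}} .$$
For $|x|\le\beta/4$ we have $|\psi|\lesssim\lambda^{-\beta}$ and $|\lambda^{-2x}-1-x\psi|\lesssim x^2\lambda^{-\beta}$. Proposition~\ref{toeplitz} gives $\|\cC[\psi]\|_{op}\lesssim n^\beta$ and $\cC^{-1}=I-x\Psi+O_P(n^{2\beta-1})$ in operator norm. Since $|\eps|=O_P(\sqrt n)$ and $\beta<\frac14$,
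\begin{equation}\label{expand}
\frac{\hat s}s\,\hat G_n(\theta_n)=(1+o_P(1))\big(T-\sqrt n(\hat d-d)\,J_n\big)+o_P(1),\qquad J_n:=\frac{\ip\ee{\Psi\eps}}{\sqrt n}.
\end{equation}
By Proposition~\ref{toeplitz}, the limit of $J_n$ in probability can be found by replacing $\Psi$ by $\Psi_l$ and letting $n\to\infty$, then $l\to\infty$. For fixed $l$, a variance computation gives
\begin{equation}\label{Jl}
\ip\zeta{\Psi_l\eps}=\sum_{j\ge1}b_j\psi_l(z_j)+O_P(F+|y|V).
\end{equation}

First suppose $|\theta_\infty|\ge1$. Since $|b_j|\lambda_j\lesssim1$, the sum in \eqref{Jl} is $\psi_l(1)t_1+O(n)$. Thus $\ip\zeta{\Psi_l\eps}=O_P(n+Q)$. By \eqref{cond}, $\Lambda/Q\to0$ in probability, so $Q=O_P(q)$ by \eqref{Qq}. We also have $Q/\sqrt n\to\infty$ in probability. Indeed, if $\theta_\infty=1$, Propositions~\ref{near} and~\ref{far} give $U\gtrsim n\wedge\sqrt{n/\kappa}$. If $|\theta_\infty|>1$, then $V\gtrsim|\theta_n|^{n-1}/(\kappa W)$ grows at least exponentially, while $y$ is normal with mean $\alpha\neq0$ and so $1/y=O_P(1)$. Hence $J_n\to0$ in probability, and $\hat G_n(\theta_n)=T+o_P(1)$. Since $J(\theta_n)\to0$, this case is proved.

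Now suppose $|\theta_\infty|<1$, and write $\theta=\theta_\infty$. The equality in \eqref{kernel} and Theorem~\ref{Sz} show that $V$ is bounded. By Proposition~\ref{far}, so are $K$, $t_1$ and $t_2$. Applied to constant slopes, this gives $n^{-1}\sum_j(z_j-u)^{-1}\to0$ for every $u\in(-1,1)$. Expanding in powers of $u$, we see that $n^{-1}\sum_j\delta_{z_j}\to\omega$ weakly. Therefore
$$\frac1n\sum_{j\ge1}b_j\psi_l(z_j)\to\sum_{k=1}^l\frac{\theta^{k-1}}k,\qquad\frac1n\|\Psi_l\|_{HS}^2\to2\sum_{k=1}^l\frac1{k^2}.$$
By \eqref{traces}, $F^2/n\to1/(1-\theta^2)$, and $q^2=F^2+O_P(\sqrt n)$. So \eqref{Jl} gives $J_n\to J(\theta)$ in probability. Moreover,
$$T=\sqrt{\frac{1-\theta^2}n}\,\big(\ip{B\eps}\eps-\tr B\big)+o_P(1),\qquad S_n=\frac{\ip{\Psi\eps}\eps-\tr\Psi}{2\sqrt n}+o_P(1).$$
In the second formula, dropping the coordinate $\eps_0$ costs $O_P(n^{\beta-1/2})$. The matrices of these two normalized quadratic forms have operator norm $o(1)$. By the limits above and Proposition~\ref{toeplitz}, their variances tend to $1$ and $\pi^2/6$, and their covariance tends to $J(\theta)$. Diagonalizing any linear combination and applying Lyapunov's theorem shows that they are jointly asymptotically normal. By \eqref{expand} and \eqref{efficient},
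$$\hat G_n(\theta_n)=T-\frac6{\pi^2}J(\theta)S_n+o_P(1)\xrightarrow{law}\cN\Big(0,\,1-\frac6{\pi^2}J(\theta)^2\Big).$$
The continuity of $J$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Anderson} T. W. Anderson, On asymptotic distributions of estimates of parameters of stochastic difference equations, \emph{Ann. Math. Statist.} 30 (1959), 676--687.
\bibitem{ALZ} D. W. K. Andrews, M. Li and Y. Zheng, Initial-condition-robust inference in autoregressive models, arXiv:2602.09382.
\bibitem{BD} R. Bessonov and S. Denisov, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, \emph{J. Funct. Anal.} 280 (2021), 109002.
\bibitem{BCK} A. Brouste, C. Cai and M. Kleptsyna, Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise, \emph{Math. Methods Statist.} 23 (2014), 103--115.
\bibitem{BC} B. Buchmann and N. H. Chan, Asymptotic theory of least squares estimators for nearly unstable processes under strong dependence, \emph{Ann. Statist.} 35 (2007), 2001--2017.
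\bibitem{CTL} Y. Chen, L. Tian and Y. Li, Second moment estimator for an AR(1) model driven by a long memory Gaussian noise, arXiv:2008.12443.
\bibitem{CM} C. H. Chong and F. Mies, Likelihood asymptotics of stationary Gaussian arrays, arXiv:2502.09229.
\bibitem{Dahlhaus} R. Dahlhaus, Efficient parameter estimation for self-similar processes, \emph{Ann. Statist.} 17 (1989), 1749--1766; correction, 34 (2006), 1045--1047.
\bibitem{DF} D. A. Dickey and W. A. Fuller, Distribution of the estimators for autoregressive time series with a unit root, \emph{J. Amer. Statist. Assoc.} 74 (1979), 427--431.
\bibitem{Fei} Y. Fei, Limit theory for mildly integrated process with intercept, \emph{Econom. Lett.} 163 (2018), 98--101.
\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.
\bibitem{LL} Q. Liu and X. Liu, Limit theory for an AR(1) model with intercept and a possible infinite variance, arXiv:1802.10299.
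\bibitem{LP} X. Liu and L. Peng, Asymptotic theory and unified confidence region for an autoregressive model, \emph{J. Time Series Anal.} 40 (2019), 43--65.
\bibitem{Lu} Y. Lu, Moment estimator for an AR(1) model with non-zero mean driven by a long memory Gaussian noise, arXiv:2208.01927.
\bibitem{MN} A. M\'at\'e and P. Nevai, Bernstein's inequality in $L^p$ for $0<p<1$ and $(C,1)$ bounds for orthogonal polynomials, \emph{Ann. of Math.} 111 (1980), 145--154.
\bibitem{Mikusheva} A. Mikusheva, Uniform inference in autoregressive models, \emph{Econometrica} 75 (2007), 1411--1452.
\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
\bibitem{NP15} I. Nourdin and G. Peccati, The optimal fourth moment theorem, \emph{Proc. Amer. Math. Soc.} 143 (2015), 3123--3133.
\bibitem{Pierce} D. A. Pierce, The asymptotic effect of substituting estimators for parameters in certain types of statistics, \emph{Ann. Statist.} 10 (1982), 475--478.
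\bibitem{Soltane} M. Soltane, Asymptotic efficiency in the autoregressive process driven by a stationary Gaussian noise, arXiv:1810.08805.
\bibitem{Sowell} F. Sowell, The fractional unit root distribution, \emph{Econometrica} 58 (1990), 495--505.
\bibitem{West} K. D. West, Asymptotic normality, when regressors have a unit root, \emph{Econometrica} 56 (1988), 1397--1417.
\end{thebibliography}
\end{document}
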